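# The Right Functional from the Wrong Matrix: What Chebyshev Collocation Reveals about Lyapunov-Krasovskii Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov equation of the Chebyshev collocation ODE of a time-delay system has a solution in which the terms of the complete-type Lyapunov-Krasovskii functional seem to be visible. The article asks whether this picture becomes correct as the grid is refined. It does not, for any exponentially stable linear system with one discrete delay, if the prescribed derivative is discretized directly and weights the current and the delayed state positive definitely. Inside the older half of the delay interval, the diagonal blocks, divided by the quadrature weights, tend to the diagonal kernel of the functional. Inside the more recent half, they tend to a strictly smaller function, which is given in closed form and does not depend on the system matrices. Relative to the correct diagonal, an asymptotic fraction $\frac12-\frac1\pi$ of the eigenvalues is too small. Moreover, the scheme is unstable in the $M_2$ norm of the interpolating polynomial. Nevertheless, the quadratic form converges to the functional for every continuous argument, and its Schur-complement bound converges to the tight quadratic lower bound.

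**Index Terms.** Delay systems, Lyapunov-Krasovskii functional, Lyapunov equation, pseudospectral discretization, eigenvalue distribution.

## I. Introduction

A quadratic Lyapunov function of an ordinary differential equation (ODE) is a matrix and can be inspected entry by entry. A Lyapunov-Krasovskii (LK) functional of

$$\dot x(t)=A_0x(t)+A_1x(t-h),\qquad A_0,A_1\in\mathbb R^{n\times n},\quad h>0,\tag{1}$$

is an infinite-dimensional object. Scholl, Hagenmeyer, and Gröll [1] connect the two. They approximate (1) by an ODE, solve a Lyapunov equation, and recognize the terms of the functional in a plot of the solution. How far can such a plot be trusted?

### A. Motivation: The Functional versus Its Matrix

Throughout the article, (1) is exponentially stable, and $Q_0,Q_1\succ0$, $Q_2\succeq0$. The functional of interest is

$$V(\phi)=\int_0^\infty\Big(|Q_0^{1/2}x(t)|^2+|Q_1^{1/2}x(t-h)|^2+\int_{-h}^0|Q_2^{1/2}x(t+\theta)|^2\,d\theta\Big)dt,\tag{2}$$

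where $x$ has the initial function $\phi$. It consists of a term in $\phi(0)$, a single and a double integral with continuous kernels, and the diagonal term [2]

$$\int_{-h}^0\phi^\top P_{\rm diag}\,\phi\,d\theta,\qquad P_{\rm diag}=Q_1+(h+\theta)Q_2 .$$

In [1], $V(\phi)$ is approximated by $y^\top P_y\,y$, where $y$ collects values at $N+1$ Chebyshev nodes. The plot of $P_y$ shows a comb along the diagonal, which is read as the diagonal term. The plot stems from the Legendre tau method, and Chebyshev collocation is reported to look nearly identical [1, Sec. II-D]. With quadrature weights $w_k$, one therefore expects $P_y^{kk}/w_k\to P_{\rm diag}$.

This does not follow from $y^\top P_yy\to V(\phi)$. A diagonal entry evaluates the quadratic form at a Lagrange polynomial, which changes with $N$ and is never well resolved.

### B. Objectives and Related Results

We settle both kinds of convergence for Chebyshev collocation, applied as in [1, Sec. II-B], i.e., without a splitting of the functional.

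1. Except at the midpoint and the end points of the delay interval, we find the limit of every band of $P_y$. The expected limit is correct for $\theta<-h/2$ and wrong for $\theta>-h/2$ (Thm. 3.1).
2. We find the limit distribution of the eigenvalues of $P_y$ relative to the correct diagonal. For $Q_2=0$, it has no parameter at all (Thm. 3.2).
3. In the $M_2$ norm of the interpolating polynomial, the quadratic forms are not uniformly coercive (Cor. 5.1), and the solution operators are not uniformly bounded (Thm. 6.1).
4. Still, the values of the functional and its tight lower bound are recovered (Thms. 6.2 and 6.3).

In [1], the last two statements are proved for the Legendre tau method, the second under a boundedness assumption on the minimizers. The proofs rest on [4], [5] and need uniformly bounded solution operators. By item 3, this route fails for interpolation at Chebyshev nodes. Recent work identifies Legendre tau with the Padé approximation [6], [7]. Convergence of $H^2$ norms is proved in [8] under hypotheses on the discretization, which concerns a single corner block of a Lyapunov equation solution. We are not aware of earlier limit theorems for the diagonal or the eigenvalue distribution of $P_y$.

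Several ingredients have predecessors. The rational function behind the collocation scheme is known from [3], see also [6], and stability of its poles from [9], [10]. Classical estimates for spectral discretizations of the transport equation use weighted norms [11]. The saddle-point analysis of such schemes goes back to Dubiner [12], and Lemma 3.1 is a computation of that kind. Loss of uniform observability through spurious high frequencies is familiar from wave equations [13], [14]. The passage from local Toeplitz structure to eigenvalues follows [15], [16].

*Structure.* Sec. II describes the scheme and states uniform estimates, which are proved in the appendix. Sec. III determines the limits of $P_y$. Sec. IV gives an example and a comparison, and Sec. V an interpretation. Sec. VI addresses convergence, and Sec. VII concludes.

*Notation.* We write $|\cdot|$ for Euclidean and spectral norms, $\mathbf 1[\cdot]$ for indicators, and $T_N,U_N$ for the Chebyshev polynomials. Polynomials of degree at most $N$ form $\mathbb P_N$. For functions on $[-1,1]$, $\|f\|$ is the $L_2$ norm, and $\|f\|_{M_2}^2=\|f\|^2+|f(1)|^2$. A hat denotes the Laplace transform, and $\|g\|_*^2=\frac1{2\pi}\int_{\mathbb R}|g(i\omega)|^2d\omega$. Constants $c,C>0$ do not depend on $N$, which is always sufficiently large.

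We use van der Corput's lemma [19, Ch. VIII] in the following form. If $\psi'$ is monotone with $|\psi'|\ge\lambda$ on an interval, or if $|\psi''|\ge\lambda^2$ there, then $|\int e^{i\psi}g|\le C(\sup|g|+\operatorname{Var}g)/\lambda$.

## II. The Collocation Approach

### A. The ODE and Its Lyapunov Equation

We take $h=2$ and describe the delay interval by $\xi=\theta+1\in[-1,1]$. A scaling of time gives the general case: in the limit formulae, set $\xi=1+2\theta/h$ and replace $Q_2$ by $\frac h2Q_2$. Thus,

$$P_{\rm diag}(\xi)=Q_1+(1+\xi)Q_2.$$

The nodes are $\xi_k=-\cos(k\pi/N)$, $k=0,\dots,N$, with Lagrange polynomials $\ell_k$ and Clenshaw-Curtis weights $w_k=\int_{-1}^1\ell_k$. The explicit formula for these weights [18] is a truncated Fourier series of $|\sin|$ and gives

$$w_k\ge N^{-2},\qquad w_k=\delta_k+O(N^{-2}),\qquad\delta_k:=\tfrac\pi N\sqrt{1-\xi_k^2}.\tag{3}$$

In particular, the weights of the nodes in any interval sum to its length, up to $O(1/N)$.

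We identify $y(t)\in\mathbb R^{n(N+1)}$ with its interpolating polynomial $u(t,\cdot)$. The collocation ODE $\dot y=A_yy$ imposes $u_t=u_\xi$ at $\xi_0,\dots,\xi_{N-1}$, which are the zeros of

$$q(\xi)=(1+\xi)U_{N-1}(\xi).$$

Hence, with some $\tau(t)\in\mathbb R^n$, it reads

$$u_t-u_\xi=\tau(t)q(\xi),\qquad u_t(t,1)=A_0u(t,1)+A_1u(t,-1),\qquad u(0,\cdot)=f.\tag{4}$$

The polynomials $q$ and $T_N$ have the same leading coefficient. Therefore,

$$\tau=\dot b,\quad\text{where }b(t)\text{ is the coefficient of }T_N\text{ in }u(t,\cdot).\tag{5}$$

The Lyapunov equation from [1] is

$$P_yA_y+A_y^\top P_y=-\operatorname{blkdiag}(Q_1,0,\dots,0,Q_0)-\operatorname{diag}(w_k)\otimes Q_2.\tag{6}$$

Its solution has $n\times n$ blocks $P_y^{jk}$. We write $V_N(f)=y^\top P_yy$ if $f$ interpolates $y$. If $A_y$ is Hurwitz, Plancherel's theorem gives $V_N(f)=\langle\hat u,\hat u\rangle_Q$, where, for functions of $(i\omega,z)$ with $z\in[-1,1]$,

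$$\langle X,Y\rangle_Q=\frac1{2\pi}\int_{\mathbb R}\Big(X^*Q_0Y\big|_{z=1}+X^*Q_1Y\big|_{z=-1}+\sum_{l=0}^Nw_l\,X^*Q_2Y\big|_{z=\xi_l}\Big)d\omega.\tag{7}$$

### B. A Solution Formula

For a polynomial $p$, let

$$R_zp(s)=\sum_{j\ge0}\frac{p^{(j)}(z)}{s^{j+1}},\qquad F_zp(s)=\int_z^1e^{-s(\xi-z)}p(\xi)\,d\xi .$$

The map $z\mapsto R_zp$ is the polynomial solution of $sv-v'=p$. Integration by parts and termwise integration show, respectively,

$$R_zp=F_zp+e^{s(z-1)}R_1p,\qquad R_0p(s)=-i\int_0^\infty e^{ist}p(-it)\,dt\quad(\operatorname{Im}s>0).\tag{8}$$

Define

$$d=R_1q,\qquad r_z=\frac{R_zq}{d},\qquad\varepsilon_z=r_z-e^{s(z-1)}=\frac{F_zq}{d},\qquad\Delta_N=sI-A_0-r_{-1}A_1 .$$

The Laplace transform of (4) gives $\hat u(s,z)=R_zf+\hat\tau R_zq$. With $x_N=u(\cdot,1)$, elimination of $\hat\tau$ yields

$$\hat\tau=\frac{\hat x_N-R_1f}{d},\qquad\hat u(\cdot,z)=r_z\hat x_N+O_zf,\qquad\hat x_N=\Delta_N^{-1}\big(f(1)+A_1O_{-1}f\big),\tag{9}$$

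where

$$O_zf=R_zf-r_zR_1f=F_zf+e^s\varepsilon_z\,(F_0f-R_0f).\tag{10}$$

The exact solution obeys the last two formulae in (9) with $e^{s(z-1)}$, $F_z$, and $\Delta=sI-A_0-e^{-2s}A_1$ in place of $r_z$, $O_z$, and $\Delta_N$.

The polynomial $\chi(s)=s^{N+1}d(s)$ has degree $N$. The rational function $\chi\,O_zf=\chi F_zf-s^{N+1}R_1f\,F_zq$ is entire. Hence, $O_zf$ is strictly proper with denominator $\chi$.

### C. Uniform Estimates

Let $\bar\varepsilon(\omega)=\max_z|\varepsilon_z(i\omega)|$, which is even in $\omega$. For $\omega>0$, let

$$m=|N-\omega|+N^{1/3},\qquad L=\int_0^\infty e^{N\operatorname{arsinh}t-\omega t}\,dt .$$

Since $\operatorname{arsinh}t\ge t-t^3/6$, we have $L\ge cN^{-1/3}$ for $\omega\le N$.

**Lemma 2.1.** The polynomial $\chi$ has no zeros in $\operatorname{Re}s\ge0$. Moreover, $\bar\varepsilon\le C$ on $\mathbb R$, and $\bar\varepsilon\le C/(mL)$ for $0<\omega\le N$.

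The last term in (10) is controlled by the values of $f$ on the imaginary axis. For $f\in\mathbb P_N$, let

$$G_f(t)=e^{-N\operatorname{arsinh}t}\max_\pm|f(\pm it)|,\qquad[f]=\|G_f\|_{L_2(0,1)}+\sup_{t\ge1}G_f(t).$$

For instance, $G_q\le1$ because, with $t=\sinh v$,

$$q(-it)=(-i)^{N-1}\,\frac{1-it}{\sqrt{1+t^2}}\;\frac{e^{Nv}-(-1)^Ne^{-Nv}}2 .\tag{11}$$

**Lemma 2.2.** For all $f\in\mathbb P_N$, it holds $[f]\le C\|f\|$ and $\|\bar\varepsilon R_0f\|_*\le C[f]$.

**Proposition 2.1.** The matrix $A_y$ is Hurwitz. For $\operatorname{Re}s\ge0$,

$$|\Delta_N^{-1}|\le\frac C{|1+s|},\qquad|\Delta_N^{-1}-\Delta^{-1}|\le\frac{CN^{-2/3}}{|1+s|}.\tag{12}$$

Uniformly in $z\in[-1,1]$,

$$\|O_zf\|_*\le C\|f\|,\qquad\|\hat u(\cdot,z)\|_*\le C\|f\|_{M_2}.\tag{13}$$

*Proof.* Lemma 2.1 gives $\bar\varepsilon\le CN^{-2/3}$ for $|\omega|\le N/2$. Thus, $|\varepsilon_z(s)/(1+s)|\le CN^{-2/3}$ on the imaginary axis and, by the maximum principle, in $\operatorname{Re}s\ge0$. Exponential stability gives $|\Delta^{-1}|\le C/|1+s|$ there. A Neumann series for $\Delta_N=\Delta-\varepsilon_{-1}A_1$ proves (12).

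By (9), no $\hat u$ has a pole in $\operatorname{Re}s\ge0$, so $A_y$ is Hurwitz. Finally, (13) follows from (9), (10), both lemmas, and $\|F_zf\|_*\le\|f\|$. ∎

## III. Structure of the Lyapunov Equation Solution

### A. Response to a Single Node

For $\omega>N$, let

$$a=\sqrt{1-\frac{N^2}{\omega^2}},\qquad\rho=\frac{1-a}{1+a},\qquad\gamma=i\rho\,e^{2i(\omega a-N\arcsin a)} .\tag{14}$$

The phase of $\gamma$ has the derivative $2a$ with respect to $\omega$. For $0\le\omega\le N$, let $a=0$ and $\rho=\gamma=1$. For negative $\omega$, extend $a$ and $\rho$ evenly and $\gamma$ by conjugation.

**Lemma 3.1.** Let $\omega=\nu N$ with fixed $\nu\notin\{0,\pm1\}$, and let $z=z_N$ converge. If $|\nu|>1$, assume that the limit differs from $\pm a$. Then

$$e^{i\omega(1-z)}\varepsilon_z(i\omega)=\gamma\,\mathbf 1[z<-a]-\mathbf 1[z<a]+o(1).$$

*Proof.* By symmetry, let $\nu>0$. For $\nu<1$, the claim is $\varepsilon_z\to0$, which holds by Lemma 2.1. For $\nu>1$, consider

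$$e^{-i\omega z}F_zq(i\omega)=\int_0^{\arccos z}e^{-i\omega\cos\varphi}(1+\cos\varphi)\sin N\varphi\,d\varphi.\tag{15}$$

Of the two phases $-\omega\cos\varphi\pm N\varphi$, only the one with the minus sign has stationary points. They lie at $\cos\varphi=\pm a$. By stationary phase, (15) equals $\mathbf 1[z<a]S_++\mathbf 1[z<-a]S_-+O(1/N)$, where

$$S_\pm=i(1\pm a)\sqrt{\frac\pi{2\omega a}}\;e^{i(\mp\omega a-N\arccos(\pm a)\pm\pi/4)} .\tag{16}$$

Moreover, $R_0q(i\omega)=O(1/N)$ by (8) and $G_q\le1$. Hence, $e^{-i\omega}d=R_0q-F_0q=-S_++O(1/N)$. The claim follows since $\gamma=-S_-/S_+$. ∎

Let $W_k$ be the matrix-valued solution of (4) with $f=\ell_kI_n$. Then $P_y^{jk}=\langle\hat W_j,\hat W_k\rangle_Q$. We compare $\hat W_k/\sqrt{w_k}$ with

$$g_k=\sqrt{\delta_k}\,e^{i\omega(z-\xi_k)}\,\mathbf 1[a<|\xi_k|]\,\kappa_kI_n,\qquad\kappa_k=\begin{cases}\mathbf 1[z<\xi_k],&\xi_k<0,\\ \mathbf 1[a\le z<\xi_k]+\gamma\,\mathbf 1[z<-a],&\xi_k>0.\end{cases}\tag{17}$$

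In this section, $K$ is a compact subset of $(-1,0)\cup(0,1)$, and constants may depend on it.

**Lemma 3.2.** The error $E_k=\hat W_k/\sqrt{w_k}-g_k$ satisfies $\langle E_k,E_k\rangle_Q\to0$, uniformly for $\xi_k\in K$.

*Proof.* Let $\xi_k$ converge in $K$, and let $z=z_N$ converge to a different point. With $\xi=\cos\varphi$,

$$\ell_k(\xi)=\pm\frac{(1-\xi)q(\xi)}{N(\xi-\xi_k)}=\pm\frac{\sin\varphi\,\sin N\varphi}{N(\xi-\xi_k)}.$$

The first expression gives $G_{\ell_k}\le1/(N|\xi_k|)$. By Lemma 2.2, the term with $R_0$ in (10) has the norm $O(1/N)=o(\sqrt{w_k})$.

The second expression gives $|\ell_k|\le\min\{2,1/(N|\xi-\xi_k|)\}$. Extending $\ell_k$ by zero, we obtain by dominated convergence

$$\ell_k(\xi_k+\delta_kt)\to\frac{\sin\pi t}{\pi t}\quad\text{in }L_2(\mathbb R).\tag{18}$$

The Fourier transform of the limit is the indicator of $(-\pi,\pi)$, and $|\omega|\delta_k<\pi$ is equivalent to $a<|\xi_k|$. Hence, in the norm $\|\cdot\|_*$,

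$$F_z\ell_k/\sqrt{w_k}=\mathbf 1[z<\xi_k]\,\sqrt{\delta_k}\,e^{i\omega(z-\xi_k)}\,\mathbf 1[a<|\xi_k|]+o(1).$$

The same holds with $0$ in place of $z$. Insert both into (10). Lemma 3.1 applies for almost every $\nu=\omega/N$, the relevant range of $\nu$ is bounded, and $\bar\varepsilon\le C$. Dominated convergence in $\nu$ therefore gives $\|O_z(\ell_kI_n)/\sqrt{w_k}-g_k\|_*\to0$.

Taking $z=-1$ and using $|g_k|\le\sqrt{\delta_k}$ and (12), we see that $\|\hat x_N\|_*=o(\sqrt{w_k})$ in (9). Thus, $\|E_k(\cdot,z)\|_*\to0$.

By compactness, this convergence is uniform on $\{\xi_k\in K,\ |z-\xi_k|\ge\epsilon\}$ for each $\epsilon>0$. At the remaining nodes $z$, the error is bounded by (13), and their total weight in (7) is at most $2\epsilon+O(1/N)$. ∎

### B. Limit of the Entries

For $\xi\in(-1,1)$ and $|\eta|\le\pi$, define the symbol

$$\Sigma(\xi,\eta)=\rho^2Q_1+\big(\xi-a+\rho^2(1-a)\big)Q_2,\qquad\rho=\frac{1-a}{1+a},\tag{19}$$

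with

$$a=a(\xi,\eta)=\begin{cases}\sqrt{1-\pi^2(1-\xi^2)/\eta^2},&\text{if }\xi>0\text{ and }|\eta|>\pi\sqrt{1-\xi^2},\\0,&\text{else.}\end{cases}$$

Where $a=0$, we have $\Sigma=P_{\rm diag}$. Where $a>0$, we have $0\prec\Sigma\prec P_{\rm diag}$.

**Theorem 3.1.** Let $k=k(N)$ satisfy $\xi_k\to\xi\in(-1,0)\cup(0,1)$. For every fixed $j\in\mathbb Z$, the solution of (6) satisfies

$$\frac{P_y^{k,k+j}}{w_k}\to\frac1\pi\int_0^\pi\Sigma(\xi,\eta)\cos j\eta\,d\eta.\tag{20}$$

In particular, $P_y^{kk}/w_k\to P_{\rm diag}(\xi)$ if $\xi<0$. If $\xi>0$, then

$$P_y^{kk}/w_k\to c_1(\xi)Q_1+c_2(\xi)Q_2\prec P_{\rm diag}(\xi),$$

where, with $p=\sqrt{(1-\xi)/(1+\xi)}$,

$$\begin{aligned}c_1(\xi)&=\sqrt{1-\xi^2}\,\Big(\frac{16}{15}-\frac{p^3}6+\frac{p^5}{10}\Big),\\ c_2(\xi)&=\sqrt{1-\xi^2}\,\Big(2\arcsin\xi-\frac8{15}+2p-\frac{2p^3}3+\frac{p^5}5\Big).\end{aligned}\tag{21}$$

*Proof.* By Lemma 3.2, $P_y^{kl}/\sqrt{w_kw_l}=\Gamma^{kl}+o(1)$ for nodes in $K$, where

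$$\Gamma^{kl}=\langle g_k,g_l\rangle_Q=\frac{\sqrt{\delta_k\delta_l}}{2\pi}\int_{a<\min\{|\xi_k|,|\xi_l|\}}e^{i\omega(\xi_k-\xi_l)}H_{kl}(\omega)\,d\omega+O(1/N).\tag{22}$$

For $k\le l$, (3), (7), and (17) give

$$H_{kl}=\begin{cases}P_{\rm diag}(\xi_k),&\xi_l<0,\\ \gamma\,P_{\rm diag}(\xi_k),&\xi_k<0<\xi_l,\\ \rho^2Q_1+\big(\xi_k-a+\rho^2(1-a)\big)Q_2,&0<\xi_k,\end{cases}\tag{23}$$

with $a,\rho,\gamma$ from (14). Let $l=k+j$ with $j\ge0$, and substitute $\eta=\omega\delta_k$. Since $(\xi_l-\xi_k)/\delta_k\to j$, we obtain (20). Negative $j$ follow by symmetry.

To evaluate (20) for $j=0$ and $\xi>0$, note that the range with $a=0$ contributes $\sqrt{1-\xi^2}\,P_{\rm diag}(\xi)$. On the remaining range, substitute $\eta=\frac\pi2\sqrt{1-\xi^2}\,(v+1/v)$ with $p\le v\le1$. Then $a=(1-v^2)/(1+v^2)$ and $\rho=v^2$, so that

$$c_1=\sqrt{1-\xi^2}\,\Big(1+\int_p^1\frac{v^2-v^4}2\,dv\Big),$$

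$$c_2=\xi+\sqrt{1-\xi^2}\,\Big(1+\int_p^1\frac{1-v^2}{1+v^2}\Big(v^4-\frac{1-v^2}{2v^2}\Big)dv\Big).$$

Integration gives (21), using $\frac\pi2-2\arctan p=\arcsin\xi$. ∎

### C. Limit of the Eigenvalues

The correct diagonal is $D=\operatorname{blkdiag}(w_kP_{\rm diag}(\xi_k))$. Clenshaw-Curtis quadrature of the exact functional gives a matrix $P_y^{\rm quad}$ that differs from $D$ by blocks $O(w_jw_k)$, apart from its last block row and column [1]. The eigenvalue distribution of $D^{-1}P_y^{\rm quad}$ therefore tends to the point mass at $1$. The solution of (6) behaves differently.

**Theorem 3.2.** The empirical eigenvalue distribution of $D^{-1}P_y$ converges weakly to the probability measure $\mu$ given by

$$\int\psi\,d\mu=\frac1{n\pi^2}\int_{-1}^1\int_0^\pi\operatorname{tr}\psi\big(P_{\rm diag}^{-1/2}\,\Sigma\,P_{\rm diag}^{-1/2}\big)\,\frac{d\eta\,d\xi}{\sqrt{1-\xi^2}}.\tag{24}$$

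It has the mass $\frac12+\frac1\pi$ at $1$ and the mass $\frac12-\frac1\pi$ in $(0,1)$. If $Q_2=0$, then

$$\mu\big((0,\lambda]\big)=\frac{2\arctan\lambda^{1/4}-\lambda^{1/4}}\pi,\qquad0<\lambda<1.\tag{25}$$

*Proof.* It suffices to consider the mean of a bounded Lipschitz function $\psi$ over the eigenvalues of $D^{-1/2}P_yD^{-1/2}$. By Lidskii's theorem, a Hermitian perturbation changes this mean by at most $C/N$ times its trace norm. Thus, it changes the mean by at most $C/\sqrt N$ times its Frobenius norm.

*1) Restriction.* Let $K=\{\epsilon\le|\xi|\le1-\epsilon\}$, and delete all rows and columns with $\xi_k\notin K$. By interlacing, the distribution function changes by at most the deleted fraction, whose limit tends to zero with $\epsilon$.

*2) Replacement by $\Gamma$.* Both $(P_y^{kl}/\sqrt{w_kw_l})$ and $\Gamma$ are Gram matrices. Their factors have the Hilbert-Schmidt norm $O(\sqrt N)$ and differ by $o(\sqrt N)$, due to Lemma 3.2. Hence, the matrices differ by $o(N)$ in trace norm.

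*3) Decay.* If $\xi_k$ and $\xi_l$ have the same sign, $H_{kl}$ has uniformly bounded variation in $\omega$. Then (22) gives $|\Gamma^{kl}|\le C/(1+|k-l|)$.

If $\xi_k<0<\xi_l$, the range $|\omega|\le N$ contributes $O(1/N)$. For $\nu=\omega/N>1$, the amplitude $\rho$ is monotone, and the phase has the derivative $N(\xi_k-\xi_l+2a)$ with respect to $\nu$. Its modulus is at least $N|\xi_k+\xi_l|\ge c|k+l-N|$. The second derivative is $2N/(a\nu^3)\ge cN$. Negative $\nu$ are symmetric, and van der Corput's lemma gives

$$|\Gamma^{kl}|\le C\min\{N^{-1/2},\,|k+l-N|^{-1}\}.$$

These blocks have the total squared Frobenius norm $O(\sqrt N)$.

*4) Toeplitz blocks.* Divide the nodes in each half of $K$ into consecutive groups of $J\ge2$, discarding fewer than $2J$ nodes. By step 3, the blocks that couple different groups have a squared Frobenius norm of at most $CN(\log J)/J+O(\sqrt N)$. We remove them.

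For fixed $J$, the proof of Thm. 3.1 shows that each remaining group matrix, normalized by $P_{\rm diag}^{-1/2}$, is uniformly within $o(1)$ of a block Toeplitz matrix. Its symbol is $P_{\rm diag}^{-1/2}\Sigma P_{\rm diag}^{-1/2}$, frozen at the position $\xi$ of the group. The positions have the limit density $1/(\pi\sqrt{1-\xi^2})$.

The block Szegő theorem [17] states that, for a bounded Hermitian symbol $S$, the mean of $\psi$ over the Toeplitz eigenvalues tends to $\frac1{2\pi n}\int_{-\pi}^\pi\operatorname{tr}\psi(S(\eta))\,d\eta$ as $J\to\infty$. Letting $N\to\infty$, then $J\to\infty$, and then $\epsilon\to0$ proves (24).

*5) Evaluation.* For $0\le a_0<1$, the set $\{a(\xi,\eta)>a_0\}$ has the mass

$$\int_{a_0}^1\Big(1-\sqrt{\frac{1-\xi^2}{1-a_0^2}}\Big)\frac{d\xi}{\pi\sqrt{1-\xi^2}}=\frac1\pi\Big(\arccos a_0-\sqrt{\frac{1-a_0}{1+a_0}}\Big).$$

For $a_0=0$, this is $\frac12-\frac1\pi$. If $Q_2=0$, the matrix in (24) is $\rho^2I_n$. Setting $\sqrt\lambda=(1-a_0)/(1+a_0)$ gives (25). ∎

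## IV. Example and Comparison

**Example 4.1.** The plot in [1] refers to $\dot x(t)=-0.5x(t)-x(t-2.2)$ with $Q_0=Q_1=1$ and $Q_2=0$. The correct normalized comb height is $1$, whereas collocation gives the limit $c_1$ in Table I. The relative defect is largest where the weights $w_k$ are small, which makes it easy to overlook in a plot.

By (25), in the limit about $17.7\%$ of the eigenvalues of $D^{-1}P_y$ lie below $\frac12$, and about $9.4\%$ lie below $\frac1{100}$. The same percentages hold for every exponentially stable system (1) with $Q_2=0$.

| $\theta/h$ | between $-1$ and $-0.5$ | $-0.36$ | $-0.2$ | $-0.1$ | $-0.02$ |
|---|---|---|---|---|---|
| $Q_1$ term: $c_1$ | 1 | 0.979 | 0.839 | 0.637 | 0.299 |
| $Q_2$ term: $c_2/(1+\xi)$ | 1 | 0.975 | 0.838 | 0.655 | 0.332 |

*Table I. Limit height of the comb relative to its correct height, evaluated from Thm. 3.1.*

The other scheme in [1] has the correct limit, so the two pictures do not agree asymptotically.

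**Proposition 4.1.** Let $P_y$ stem from the Legendre tau method with the right-hand side from [1, Sec. VI-B], expressed in the same nodal coordinates. For $k$ and $j$ as in Thm. 3.1, $P_y^{k,k+j}/w_k$ tends to $P_{\rm diag}(\xi)$ if $j=0$, and to zero otherwise.

*Proof.* By [1, Sec. VI-C], the quadratic form of this method is

$$\big\langle(f,f(1)),\mathscr P_0^{[N]}(f,f(1))\big\rangle_{M_2}+\int_{-1}^1(\Pi f)^\top P_{\rm diag}\,\Pi f\,d\xi .$$

Here, $\Pi$ is the $L_2$ projection onto $\mathbb P_{N-1}$, and $\mathscr P_0^{[N]}$ converges in norm to a compact operator.

By (18), $\ell_k/\sqrt{w_k}$ tends weakly to zero, and it vanishes at $1$. Thus, the first term does not contribute. The coefficient of $T_N$ in $\ell_k$ is $\pm1/N$, so $\|\ell_k-\Pi\ell_k\|=O(1/N)$. The claim follows from (18) because the integer translates of $\sin(\pi t)/(\pi t)$ are orthonormal. ∎

**Remark 4.1.** The splitting in [1, Sec. VI-B] solves (6) with zero $Q_1,Q_2$ and a modified $Q_0$, and then adds $D$. The proof of (20) does not use $Q_1\succ0$. Hence, the split matrix has the limits from Prop. 4.1, but its comb is supplied by prior knowledge of the functional.

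## V. Interpretation in Terms of Unresolved Waves

A wave of frequency $\omega>N$ can be represented on the grid only where $|\xi|>a$. Formula (17) describes what happens to it. If it starts in the older half, it reaches the outflow $\xi=-1$ without leaving the resolved region. If it starts in the more recent half, it travels to $a$, skips the interval $(-a,a)$, and continues with its amplitude multiplied by $\rho$. Accordingly, the coefficient of $Q_1$ in (19) is the energy that arrives, and the coefficient of $Q_2$ is the time integral of the energy on the way.

Since $\Sigma=P_{\rm diag}$ near $\eta=0$, the limits (20) sum over $j$ to $P_{\rm diag}(\xi)$. The missing part of the comb has thus moved to the neighboring bands.

The exact functional satisfies $V(\phi)\ge\lambda_{\min}(Q_1)\|\phi\|^2$, as is seen from (2). This property is lost.

**Corollary 5.1.** It holds $\min\{V_N(f):\|f\|=1,\ f(1)=0\}\to0$.

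*Proof.* Take $f=e\,\ell_k/\|\ell_k\|$ with a unit vector $e$ and $\xi_k\to\xi\in(0,1)$. By (18) and Thm. 3.1, $V_N(f)\to e^\top(c_1Q_1+c_2Q_2)e$. Both coefficients tend to zero as $\xi\to1$. ∎

This supports the partial-stability viewpoint of [1]. There is no uniform lower bound in the full $M_2$ norm. The bound in terms of the current value alone survives, as the next section shows.

## VI. Convergence

### A. Stability Properties of the Scheme

The usual convergence theory [4], [5] requires solution operators that are bounded uniformly in $N$. Although $A_y$ is Hurwitz, this requirement fails.

**Theorem 6.1.** Equip the state space with the $M_2$ norm of the interpolating polynomial. For every $T>0$, it holds $\sup_{0\le t\le T}\|e^{tA_y}\|\to\infty$ as $N\to\infty$.

*Proof.* Otherwise, $\|e^{tA_y}\|\le Ce^{\sigma_0t}$ for all $t\ge0$ along a subsequence, with some $\sigma_0>0$. The coefficient $b$ from (5) satisfies $|b(t)|\le C\|u(t,\cdot)\|$, because $b/2$ is the coefficient of $U_N$ in an expansion that is orthogonal for the weight $\sqrt{1-\xi^2}\le1$. Let $\Lambda(t)$ be the linear map $f\mapsto b(t)$, whose rank is at most $n$. Plancherel's theorem gives

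$$\int_{\mathbb R}\|\hat\Lambda(\sigma+i\omega)\|^2d\omega\le C/\sigma\qquad(\sigma\ge2\sigma_0),\tag{26}$$

with $C$ independent of $\sigma$. By (5), (8), and (9),

$$s\hat\Lambda(s)f=b(0)+\frac{e^{-s}\hat x_N+F_0f-R_0f}{R_0q-F_0q}.\tag{27}$$

Fix $\sigma$ and $\nu>1$, and let $s=\sigma+i\nu N$. As in Lemma 3.1, now with the additional amplitude $e^{-\sigma\cos\varphi}$, the denominator has the modulus $e^{-\sigma a}|S_+|+O(1/N)$.

Choose $\beta\in C_c^\infty((a,1),\mathbb R^n)$, and let $f$ be the Chebyshev series of $\beta(\xi)e^{i\nu N\xi}$, truncated at degree $N$. On the support of $\beta$, we have $\nu\sin\varphi\le1-c$. Two integrations by parts in $\varphi$ show that the coefficients with index $j>N$ are $O(j^{-2})$. The truncation error thus tends to zero uniformly, so that

$$\|f\|_{M_2}\to\|\beta\|,\qquad F_0f(s)\to\int_a^1e^{-\sigma\xi}\beta(\xi)\,d\xi.$$

Furthermore, $b(0)=O(1)$. By (8) and Lemma 2.2, $R_0f(s)=O(N^{-1/2})$. By (12) and (13), $\hat x_N(s)=O(1/N)$. Insert this and (16) into (27), and take the supremum over $\beta$. We obtain

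$$\liminf_{N\to\infty}N\|\hat\Lambda(\sigma+i\nu N)\|^2\ge\frac{a\,(1-e^{-2\sigma(1-a)})}{\pi(1+a)^2\,\nu\sigma}.$$

Since $1-a\ge1/(2\nu^2)$, the right-hand side is at least $c/(\nu\sigma)$ for $2\le\nu\le\sqrt\sigma$. Fatou's lemma and (26) give $c\log(\sqrt\sigma/2)\le C$ for all large $\sigma$, which is a contradiction. ∎

### B. Convergence Towards the Functional

The time-integrated bound (13) replaces the missing uniform bound. Note that (2) extends continuously to initial data $(\phi,x^0)\in M_2=L_2\times\mathbb R^n$.

**Theorem 6.2.** Let $f_N\in\mathbb P_N$ satisfy $f_N\to\phi$ in $L_2$ and $f_N(1)\to x^0$. Then $V_N(f_N)\to V(\phi,x^0)$. In particular, $y^\top P_yy\to V(\phi)$ if $y$ collects the nodal values of a continuous $\phi$.

*Proof.* For a fixed polynomial $p$, (10) and Lemma 2.2 give

$$\sup_z\|O_zp-F_zp\|_*\le\|\bar\varepsilon F_0p\|_*+C[p].$$

The first term tends to zero by dominated convergence and Lemma 2.1, and the second one by its definition. By (13) and density, $\sup_z\|O_zf_N-F_z\phi\|_*\to0$.

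Now (9), (12), and dominated convergence show that $\hat u(\cdot,z)$ tends to its exact counterpart in $\|\cdot\|_*$, uniformly in $z$. That counterpart depends continuously on $z$. Hence, by (3), the expression (7) tends to (2).

The interpolant $f_N$ of a continuous $\phi$ satisfies $\|f_N\|^2\le\pi\max|\phi|^2$, due to the discrete orthogonality of the $T_j$. By the Weierstrass theorem, $f_N\to\phi$ in $L_2$. ∎

### C. Quadratic Lower Bound on the Functional

The largest coefficients in the respective quadratic lower bounds are

$$k_1^{[N]}=\min_{|f(1)|=1}V_N(f),\qquad k_1^{\rm opt}=\inf_{|\phi(1)|=1}V(\phi),$$

with continuous $\phi$. The first one is the smallest eigenvalue of the Schur complement of $P_y$ with respect to its leading $nN\times nN$ block [1, Sec. III]. By density, $V(\phi,x^0)\ge k_1^{\rm opt}|x^0|^2$ on all of $M_2$.

In view of Cor. 5.1, coercivity cannot be used to bound the minimizers. The proof therefore works with their trajectories.

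**Theorem 6.3.** It holds $k_1^{[N]}\to k_1^{\rm opt}$.

*Proof.* As in [1, Sec. VI-D], Thm. 6.2 gives $\limsup k_1^{[N]}\le k_1^{\rm opt}$.

For the converse, let $f_N$ be minimizers along a subsequence that attains the lower limit. Let $u_N$ solve (4), and put $x_N=u_N(\cdot,1)$ and $v_N=u_N(\cdot,-1)$. Since $Q_0,Q_1\succ0$, both are bounded in $L_2(0,\infty)$. Along a further subsequence, they converge weakly to $x$ and $v$, and $f_N(1)\to x^0$ with $|x^0|=1$. The boundary equation in (4) gives $\dot x=A_0x+A_1v$ and $x(0)=x^0$.

*1) The limit solves (1).* By Sec. II-B, $\hat v_N-r_{-1}\hat x_N=O_{-1}f_N$ is strictly proper with the Hurwitz denominator $\chi$. In the Hardy space $H^2$ of the right half-plane, it is therefore orthogonal to $B_NH^2$, where $B_N(s)=\chi(-s)/\chi(s)$.

The coefficient of $s^j$ in $\chi$ is $q^{(N-j)}(1)$. By (29) in the appendix, its ratio to the coefficient of $s^{j-1}$ is at most $2/j$ and tends to $1/j$. Hence, $\chi(s)/\chi(0)\to e^s$.

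Thus, both $B_N$ and $r_{-1}$ tend to $e^{-2s}$ boundedly and pointwise on the imaginary axis. In the limit, $\hat v-e^{-2s}\hat x$ is orthogonal to $e^{-2s}H^2$. This means $v(t)=x(t-2)$ for $t>2$. Consequently, $x$ solves (1) with the initial data $(\phi,x^0)$, where $\phi(\xi)=v(1+\xi)$. Its state at time $t$ is $\xi\mapsto v(t+1+\xi)$.

*2) Limit at interior points.* The coefficient (5) satisfies $|Q_2^{1/2}b|\le\frac1N\sum_l|Q_2^{1/2}u_N(\cdot,\xi_l)|$. Since $w_l\ge N^{-2}$ and $V_N(f_N)$ is bounded, $\|Q_2^{1/2}b\|_{L_2(0,\infty)}=O(\sqrt N)$. Integration of (4) along a characteristic gives

$$v_N(t+1+\xi)-u_N(t,\xi)=\int_0^{1+\xi}\dot b(t+r)\,q(\xi-r)\,dr.$$

Multiply by $\psi(t)Q_2^{1/2}$ with $\psi\in C_c^\infty(0,\infty)$, and integrate over $t$. The function $r\mapsto\int\psi(t)Q_2^{1/2}\dot b(t+r)\,dt$ and its derivative are $O(\sqrt N)$. By (28) in the appendix, with $\omega\to0$, the polynomial $q$ has a primitive of size $O(1/N)$. After integration by parts in $r$, the right-hand side is thus $O(N^{-1/2})$. The translates of $\psi$ form a compact subset of $L_2$, so that, uniformly in $\xi$,

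$$\int\psi(t)\,Q_2^{1/2}u_N(t,\xi)\,dt\to\int\psi(t)\,Q_2^{1/2}v(t+1+\xi)\,dt.$$

*3) Lower semicontinuity.* Apply step 2 to finitely many elements of an orthonormal basis of $L_2(0,\infty)$ that consists of test functions. Use Bessel's inequality at each node, let $N\to\infty$, and then exhaust the basis. This gives

$$\liminf\sum_lw_l\int_0^\infty|Q_2^{1/2}u_N(t,\xi_l)|^2dt\ge\int_{-1}^1\int_0^\infty|Q_2^{1/2}v(t+1+\xi)|^2dt\,d\xi .$$

The terms with $Q_0$ and $Q_1$ are weakly lower semicontinuous. Altogether, $\liminf k_1^{[N]}\ge V(\phi,x^0)\ge k_1^{\rm opt}$. ∎

## VII. Conclusion

For exponentially stable systems with one delay and $Q_0,Q_1\succ0$, Chebyshev collocation recovers the values of the LK functional and its tight quadratic lower bound. The solution of the unsplit Lyapunov equation, however, is not asymptotically a sampled version of the kernels. On the more recent half of the delay interval, its diagonal has a different limit, and a fraction $\frac12-\frac1\pi$ of its normalized eigenvalues stays too small. These limits do not depend on the system matrices. If the diagonal kernel is to be read off from the matrix, the Legendre tau method gives the correct answer. Convergence rates, and the entries at the midpoint and at the end points, are not covered by the present results.

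## Appendix

### A. Proof of Lemma 2.1

*1) The numerator.* Let $\lambda=m/2$ for $0<\omega\le N$, and $\lambda=(\omega m)^{1/4}$ for $\omega>N$. We show

$$\max_z|F_zq(i\omega)|\le C/\lambda.\tag{28}$$

Both phases in (15) have derivatives of modulus at least $|\omega\sin\varphi-N|$, which are monotone on either side of $\pi/2$. Outside the set $Z=\{\varphi\in[0,\pi]:|\omega\sin\varphi-N|\le\lambda\}$, van der Corput's lemma gives the contribution $C/\lambda$.

It remains to bound the measure $|Z|$. The variable $\beta=\sqrt{1-\sin\varphi}$ satisfies $|d\beta/d\varphi|\ge\frac12$ on both sides, and $Z=\{|\omega\beta^2-(\omega-N)|\le\lambda\}$.

- If $\omega<N-N^{1/3}$, then $Z$ is empty.
- If $N-N^{1/3}\le\omega\le N$, then $\omega\beta^2\le N^{1/3}$ on $Z$. Thus, $|Z|\le CN^{-1/3}\le C/\lambda$.
- If $\omega>N$, then $\lambda\ge N^{1/3}$. Thus, $|Z|\le C\lambda/\sqrt{\omega(\omega-N+\lambda)}\le C\lambda/\sqrt{\omega m}=C/\lambda$.

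*2) The denominator for $|s|\ge N^2/36$, $\operatorname{Re}s\ge0$.* We have $q=(1+\xi)T_N'/N$, and each $|T_N^{(j)}|$ attains its maximum on $[-1,1]$ at $1$. Hence,

$$|q^{(j)}(z)|\le q^{(j)}(1)=\frac{2N^2+j}{N\,(2j+1)!!}\prod_{l=0}^{j-1}(N^2-l^2).\tag{29}$$

This gives $|sR_zq|\le CN$. With $\zeta=N^2/s$, it also gives, uniformly for $|\zeta|\le36$,

$$\frac{s\,d(s)}{2N}\to\sum_{j\ge0}\frac{\zeta^j}{(2j+1)!!}=\frac{e^{\zeta/2}}2\int_0^1e^{-\zeta v/2}v^{-1/2}\,dv.$$

For real $\zeta$, the integral is positive. For nonreal $\zeta$ with $\operatorname{Re}\zeta\ge0$, its imaginary part is the integral of a sine against a positive, strictly decreasing function, and is thus nonzero. Consequently, $|sd|\ge cN$ and $|r_z|\le C$ in this range.

*3) The denominator for $0<|s|\le N^2/36$, $\operatorname{Re}s\ge0$.* Let $J_N,Y_N,K_N$ be the usual Bessel functions, and $M^2=J_N^2+Y_N^2$. We use the following facts.

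- $K_N$ has no zeros in $\operatorname{Re}s\ge0$ [20, §15.7], and $|K_N(i\omega)|=\frac\pi2M(\omega)$.
- $\omega M^2(\omega)$ decreases to $2/\pi$, and $\sqrt{\omega^2-N^2}\,M^2(\omega)$ increases for $\omega>N$ [20, §13.74].
- $N^{1/3}M(N+N^{1/3})$ has a positive limit [21, (10.19.8)].

For $\operatorname{Re}s>0$, we have $d(s)=\int_1^\infty e^{-s(\xi-1)}q(\xi)\,d\xi$ and $K_N(s)=\int_0^\infty e^{-s\cosh v}\cosh Nv\,dv$. Substituting $\xi=\cosh v$ gives

$$d(s)=e^s\big(K_N(s)-K_N'(s)\big)-\int_0^\infty e^{-s(\cosh v-1)}(1+\cosh v)e^{-Nv}dv.$$

This identity extends to the imaginary axis, and the last integral is at most $3/N$ in modulus.

By the Wronskian identity, $-K_N'/K_N$ has the real part $2/(\pi\omega M^2)>0$ at $s=\pm i\omega$. It tends to $1$ at infinity and equals $N/s+o(1)$ at zero. By the minimum principle, its real part is nonnegative in the half-plane. Thus, $|K_N-K_N'|\ge|K_N|$.

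The maximum principle for $1/(\sqrt s\,e^sK_N)$, together with $\omega M^2\ge2/\pi$, gives $|e^sK_N|\ge|s|^{-1/2}\ge6/N$. Therefore,

$$|d(s)|\ge\tfrac12|e^sK_N(s)|>0.$$

With step 2 and $\chi(0)=q^{(N)}\ne0$, this proves the claim on the zeros.

On the axis, the listed facts now give $|d(i\omega)|\ge cN^{-1/3}$ for $\omega\le N+N^{1/3}$, and $|d(i\omega)|\ge c(\omega^2-N^2)^{-1/4}$ from there up to $N^2/36$. Hence, $|d|\ge c/\lambda$ for $N<\omega\le N^2/36$. By (28) and step 2, $\bar\varepsilon\le C$ for all $\omega>N$.

*4) The range $0<\omega\le N$.* Insert (11) into (8), and use that $\operatorname{Re}\big(e^{i\pi/4}(1-it)\big)\ge\sqrt{(1+t^2)/2}$. With $t=\sinh v$, this gives

$$|R_0q(i\omega)|\ge\frac13\int_0^\infty e^{-\omega t}\big(e^{Nv}-e^{-Nv}\big)dt\ge\frac13\Big(L-\frac2N\Big).$$

Since $R_0q=e^{-s}d+F_0q$, (28) and step 3 yield $L\le3|d|+CN^{-1/3}\le C|d|$. By (28), $\bar\varepsilon\le C/(mL)\le C$. ∎

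### B. Proof of Lemma 2.2

It suffices to consider scalar $f$.

*1) The bound on $[f]$.* The polynomial

$$g(\zeta)=\zeta^N(1-\zeta^2)\,f\big(\tfrac12(\zeta+1/\zeta)\big)$$

satisfies $\int_{-\pi}^\pi|g(e^{i\varphi})|^2d\varphi\le8\|f\|^2$. With $r=e^{-\operatorname{arsinh}t}$, we have $G_f(t)\le\max_\pm|g(\pm ir)|$. The Fejér-Riesz inequality [22, Thm. 3.13] states

$$\int_{-1}^1|g(ir)|^2dr\le\frac12\int_{-\pi}^\pi|g(e^{i\varphi})|^2d\varphi.$$

Since $|dr/dt|\ge\frac14$ for $t\le1$, it bounds the first term of $[f]$. For $t\ge1$, we have $r<\frac12$, and Cauchy's formula bounds the second term.

*2) The range $\omega\ge N$.* Let $\Phi(t)=N\operatorname{arsinh}t-\omega t$. By (8),

$$|R_0f(i\omega)|\le\int_0^\infty e^{\Phi(t)}G_f(t)\,dt.\tag{30}$$

Because $\operatorname{arsinh}t\le t$, and $\operatorname{arsinh}t\le0.9t$ for $t\ge1$, this is at most

$$\int_0^1e^{-(\omega-N)t}G_f(t)\,dt+\frac{[f]}{\omega-0.9N}.$$

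The Laplace transform is bounded on $L_2(0,\infty)$ with norm $\sqrt\pi$. Hence, both terms have an $L_2(N,\infty)$ norm of at most $C[f]$. This suffices since $\bar\varepsilon\le C$.

*3) The range $0<\omega\le N$.* The maximizer $t_*$ of $\Phi$ satisfies

$$\frac{t_*}{\sqrt{1+t_*^2}}=\sqrt{1-\frac{\omega^2}{N^2}}\le\sqrt{\frac{2m}N}.$$

Let $\delta=(Nm)^{-1/4}\le N^{-1/3}$. On $[t_*,t_*+\delta]$,

$$|\Phi''(t)|\le\frac{Nt}{\sqrt{1+t^2}}\le\sqrt{2Nm}+N\delta\le3\delta^{-2}.$$

Therefore, $L\ge c\,\delta\,e^{\Phi(t_*)}$, and $\int_0^\infty e^{2\Phi}\le Le^{\Phi(t_*)}\le CL^2/\delta$. Splitting (30) at $t=1$ and using the Cauchy-Schwarz inequality gives $|R_0f|\le C[f]\,(Nm)^{1/8}L$. By Lemma 2.1,

$$\int_0^N\bar\varepsilon^{\,2}|R_0f|^2d\omega\le C[f]^2N^{1/4}\int_{N^{1/3}}^\infty m^{-7/4}dm\le C[f]^2.$$

Negative $\omega$ follow by conjugation. ∎

## References

[1] T. H. Scholl, V. Hagenmeyer, and L. Gröll, "What ODE-approximation schemes of time-delay systems reveal about Lyapunov-Krasovskii functionals," *IEEE Trans. Autom. Control*, vol. 69, 2024. arXiv:2202.13122.

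[2] V. L. Kharitonov, *Time-Delay Systems: Lyapunov Functionals and Matrices*. Birkhäuser, 2013.

[3] D. Breda, S. Maset, and R. Vermiglio, "Pseudospectral differencing methods for characteristic roots of delay differential equations," *SIAM J. Sci. Comput.*, vol. 27, 2005.

[4] J. S. Gibson, "Linear-quadratic optimal control of hereditary differential systems: Infinite dimensional Riccati equations and numerical approximations," *SIAM J. Control Optim.*, vol. 21, 1983.

[5] K. Ito and R. Teglas, "Legendre-tau approximation for functional differential equations, Part II: The linear quadratic optimal control problem," *SIAM J. Control Optim.*, vol. 25, 1987.

[6] E. Provoost and W. Michiels, "The Lanczos tau framework for time-delay systems: Padé approximation and collocation revisited," arXiv:2403.03895, 2024.

[7] T. H. Scholl, "On a state-space realization of Padé approximations for linear systems with a delay: The Legendre-tau discretization," arXiv:2612.08400, 2026.

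[8] E. Provoost and W. Michiels, "Computing and optimizing the $H^2$-norm of delay differential algebraic systems," arXiv:2603.10734, 2026.

[9] A. Solomonoff and E. Turkel, "Global properties of pseudospectral methods," *J. Comput. Phys.*, vol. 81, 1989.

[10] O. Diekmann, F. Scarabel, and R. Vermiglio, "Pseudospectral discretization of delay differential equations in sun-star formulation: Results and conjectures," *Discrete Contin. Dyn. Syst. Ser. S*, vol. 13, 2020.

[11] D. Gottlieb, L. Lustman, and E. Tadmor, "Stability analysis of spectral methods for hyperbolic initial-boundary value systems," *SIAM J. Numer. Anal.*, vol. 24, 1987.

[12] M. Dubiner, "Asymptotic analysis of spectral methods," *J. Sci. Comput.*, vol. 2, 1987.

[13] E. Zuazua, "Propagation, observation, and control of waves approximated by finite difference methods," *SIAM Rev.*, vol. 47, 2005.

[14] T. Z. Boulmezaoud and J. M. Urquiza, "On the eigenvalues of the spectral second order differentiation operator and application to the boundary observability of the wave equation," *J. Sci. Comput.*, vol. 31, 2007.

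[15] M. Kac, W. L. Murdock, and G. Szegő, "On the eigen-values of certain Hermitian forms," *J. Rational Mech. Anal.*, vol. 2, 1953.

[16] P. Tilli, "Locally Toeplitz sequences: Spectral properties and applications," *Linear Algebra Appl.*, vol. 278, 1998.

[17] M. Miranda and P. Tilli, "Asymptotic spectra of Hermitian block Toeplitz matrices and preconditioning results," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[18] J. Waldvogel, "Fast construction of the Fejér and Clenshaw-Curtis quadrature rules," *BIT Numer. Math.*, vol. 46, 2006.

[19] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.

[20] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[21] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010.

[22] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.
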